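\documentclass[letterpaper,journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\WF}{\mathfrak{F}}

\begin{document}

\title{How Long Can Rehearsal Prevent Catastrophic Forgetting?\\
Minimax Rates via Algorithmic Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rehearsal is the standard defense against catastrophic forgetting in continual
learning (CL), but a learner that keeps replaying the same examples may overfit
them. We determine how long rehearsal can protect the population risk of an old
task. We consider $T$ jointly realizable tasks in arbitrary order, with smooth
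convex losses and $n$ examples per task. Among all data-independent learning-rate
and replay schedules that train on each new task, the minimax forgetting is
$\Theta(\min\{1,\log^2T/n\})$. If stored examples are replayed uniformly, the
minimax forgetting is $\Theta(\min\{1,\sqrt T/n\})$. Thus uniform replay fails after
order $n^2$ tasks, however it is tuned, while the best schedule lasts for
$e^{\Theta(\sqrt n)}$ tasks. No schedule lasts longer, even with perfect memory and
unlimited computation. The optimal schedule is plain SGD in which each stored
example keeps its own random replay rate, drawn on a logarithmic scale. Its
analysis replaces the usual one-step stability comparison by a chain of runs with
doubling rates. The lower bounds use later tasks that move the model so slowly that
replayed examples keep up while unseen examples are left behind. Finally, we show
that letting observed losses trigger the replays gives forgetting
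$\mathcal O(\log n/n)$ for every $T$.
\end{abstract}

\section{Introduction}

\begin{table}[t]
\centering
\caption{Worst-case population forgetting of an old task, in units of $\beta D^2$,
for the best method in each class. Here $T$ is the number of tasks, $n$ is the number
of examples per task, $\beta$ is the smoothness constant, and $D$ bounds the distance
to a joint solution. The third column is the largest $T$ for which forgetting stays
below a small constant $\varepsilon$, for large $n$.}
\label{tab:results}
\begin{tabular}{@{}lccc@{}}
\toprule
\textbf{Rehearsal} & \textbf{Forgetting} & \textbf{Number of tasks} & \textbf{Result}\\
\midrule
Uniform schedules & $\Theta(\min\{1,\sqrt T/n\})$ & $\Theta(\varepsilon^2n^2)$
 & Theorem~\ref{thm:uniform}\\[2pt]
All data-independent schedules & $\Theta(\min\{1,\log^2T/n\})$
 & $\exp(\Theta(\sqrt{\varepsilon n}))$ & Theorem~\ref{thm:minimax}\\[2pt]
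Triggered by observed losses & $\mathcal O(\log n/n)$ & unbounded
 & Theorem~\ref{thm:feedback}\\
\bottomrule
\end{tabular}
\end{table}

In continual learning (CL), one model is trained on a sequence of tasks, and
training on a new task can destroy what was learned before. This is known as
\textit{catastrophic forgetting}~\cite{mccloskey}. The usual remedy is
\textit{rehearsal}: old examples are stored and mixed into later training.

Zheng et al.~\cite{zheng} recently studied population forgetting through algorithmic
stability. They split it into an intra-task generalization gap (IGG), a cross-task
generalization gap (CGG), and empirical forgetting (EF), and they compare three
learning-rate schedules. Their learner never revisits old data. For convex losses
their CGG bound therefore does not grow with later training, but their EF bound
contains a gradient-alignment term that is not controlled in advance. Rehearsal
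reverses this situation. It controls EF, but each replay gives an old example more
influence on the model, so the CGG can grow. This leaves a basic question open. Can
any schedule keep both terms small as tasks keep arriving?

In this work, we answer the question for smooth convex losses under joint
realizability. We optimize over every rule that fixes the learning rates, the
training lengths, and the examples to be replayed without looking at the data.
Table~\ref{tab:results} summarizes the results. Every such rule eventually forgets
catastrophically. How soon this happens depends on how replay is shared among the
examples of a task. Treating them equally is exponentially worse than giving them
very different replay rates, although the examples are identically distributed.

Our contributions are the following.
\begin{itemize}
\item We introduce \emph{multi-rate rehearsal} and bound the sum of its population
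risks over all past tasks by $\mathcal O(\log^2T/n)$. The bound holds at every task
boundary, in every dimension, and for every task order.
\item We prove a matching lower bound for every data-independent schedule that trains
on each new task. The same construction gives the sharp rate $\sqrt T/n$ for uniform
replay.
\item We give a loss-triggered rule whose guarantee does not depend on $T$. Hence
data independence cannot be dropped from the lower bound.
\end{itemize}

\section{Related Work}

\textbf{Empirical studies of rehearsal.}
Whether replay overfits its memory is a long-running debate. The concern motivated
GEM~\cite{gem}. Chaudhry et al.~\cite{tiny} found that even tiny memories help, while
Verwimp et al.~\cite{verwimp} documented overfitting. Other work studies when to
replay~\cite{klasson,forever}, selects examples by their losses~\cite{mir}, or retains
experiences over several timescales~\cite{kaplanis}. Ash and Adams~\cite{ash} observed
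that warm-started models can generalize worse than retrained ones.

\textbf{Theoretical analysis of CL.}
Without rehearsal, jointly realizable linear tasks can be forgotten catastrophically
in an adversarial order~\cite{evron}. Cyclic and random orders give vanishing
forgetting~\cite{evron,levinstein,sk26}. Replay has been analyzed in linear
models~\cite{banayeeanzade,mahdaviyeh}, in a feature-learning model~\cite{ding}, and
with information-theoretic tools~\cite{gong}. We know of no earlier result that
identifies the best achievable population forgetting over replay schedules.

\textbf{Stability and overfitting in convex optimization.}
We use the non-expansiveness of gradient steps~\cite{hardt} and the on-average and
leave-one-out arguments of~\cite{lei,sk22}. The resulting risk bounds grow linearly
with the total step size spent on an example. Lower bounds for long training on a
single task appear in~\cite{zhang,vansover,burla}. Our hard instance borrows three
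ideas. Coordinates indexed by subsets of the sample space come
from~\cite{shalev,feldman}. Slowly rotating constraints come from~\cite{evron}. The
use of slow rotation to record which examples are present, at almost no cost, is
modeled on interaction-free measurement~\cite{kwiat}.

The closest work is~\cite{zheng}, whose setting and forgetting measure we adopt. There
are three differences. (1) We allow rehearsal and optimize over all schedules.
(2) Our bounds contain no trajectory-dependent term, and our rates for schedules are
tight. (3) We assume joint realizability in place of Lipschitz continuity, and we
treat only convex losses.

\section{Preliminary}

\subsection{Continual Learning Setting}
There are $T\ge2$ tasks. Task $i$ has a distribution $\cD_i$ and a sample
$S_i=(z_{i,1},\dots,z_{i,n})\sim\cD_i^n$, and the samples are independent. We often
write $j=(i,k)$ for the index of an example. For a loss $f(\cdot;z)$ on $\mathbb R^d$,
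let
\[
R_{\cD_i}(w)=\E_{z\sim\cD_i}f(w;z),\qquad
R_{S_i}(w)=\frac1n\sum_{k=1}^nf(w;z_{i,k}).
\]
Training starts at $w_0$. During task $\tau$ the learner sets $w_{\tau,0}=w_{\tau-1}$,
makes $N_\tau$ updates
\begin{equation}\label{eq:update}
w_{\tau,t+1}=w_{\tau,t}-\sum_{j\in[\tau]\times[n]}\eta_{\tau,t}(j)\,
\nabla f(w_{\tau,t};z_j),\qquad
\eta_{\tau,t}(j)\ge0,\quad\sum_j\eta_{\tau,t}(j)\le\frac1\beta,
\end{equation}
and returns $w_\tau=w_{\tau,N_\tau}$. Here $\beta$ is the smoothness constant below.

\begin{definition}[\textbf{Schedules}]\label{def:schedule}
A \emph{schedule} $\cA$ is a joint law for the finite lengths $N_\tau$ and the weights
$\eta_{\tau,t}(j)$. It may depend on $n$, $T$ and the constants $\beta,D$ below, but not
otherwise on the problem, and it is sampled independently of the data. We require
that every task is trained on when it arrives:
\begin{equation}\label{eq:plastic}
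\sum_t\sum_{k=1}^n\eta_{\tau,t}(\tau,k)\ge\frac1\beta
\qquad\text{almost surely, for every }\tau\in[T].
\end{equation}
A schedule is \emph{uniform} if its choices during different tasks are independent
and, for all $i\le\tau$, the $n$ sequences $(\eta_{\tau,t}(i,k))_t$, $k\in[n]$, have the
same law.
\end{definition}

Condition~\eqref{eq:plastic} asks for the equivalent of one full step on the new task.
It excludes a learner that avoids forgetting by never moving. Uniform schedules
include SGD without replay, experience replay from the full history, shuffled passes,
and warm-started joint training, with any batch sizes and replay ratios. General
schedules also include reservoir buffers, spaced repetition, and rules that withhold
examples for later use.

\begin{assumption}[\textbf{Convex and $\beta$-smooth}]\label{as:smooth}
Every $f(\cdot;z)$ is nonnegative and convex, and its gradient is $\beta$-Lipschitz.
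\end{assumption}

\begin{assumption}[\textbf{Jointly realizable}]\label{as:real}
There is $w^\star$ with $\|w_0-w^\star\|\le D$ and $f(w^\star;z)=0$ for all $z$.
\end{assumption}

Both assumptions hold throughout. The second is standard in CL
theory~\cite{evron,levinstein}. It ensures that forgetting is not forced by tasks that
contradict each other.

\begin{definition}[\textbf{Worst-case forgetting}]
For $i<\tau$, let $F_{\tau,i}=\E[R_{\cD_i}(w_\tau)-R_{\cD_i}(w_i)]$. Define
\[
\WF(\cA)=\sup\ \max_{i<\tau\le T}F_{\tau,i},
\]
where the supremum is over all dimensions, losses, initializations and task
distributions satisfying Assumptions~\ref{as:smooth} and~\ref{as:real}.
\end{definition}

\textbf{Discussion.}
The measure in~\cite{zheng} is the average $F_T=\frac1{T-1}\sum_{i<T}F_{T,i}$, which we
also bound from above. The maximum over $\tau$ asks that the model be usable after every
task. Without it, a schedule could postpone all rehearsal to the last task.

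\subsection{Algorithmic Stability}
We pass from training loss to population risk through the following form of
leave-one-out stability~\cite{lei,sk22}. It is proved in Appendix~\ref{app:prelim}.

\begin{lemma}\label{lem:loo}
Let $z_j$ be an example of task $i$, and let $w,w',w^-$ be random models such that $w^-$
is independent of $z_j$. Then
\[
\E R_{\cD_i}(w)\le4\,\E f(w';z_j)+\beta\,\E\|w-w^-\|^2+2\beta\,\E\|w'-w^-\|^2 .
\]
\end{lemma}

\section{Theoretical Analysis}
We first study uniform rehearsal (Section~\ref{sec:uniform}). We then give a better
schedule (Section~\ref{sec:multi}), prove that it is optimal (Section~\ref{sec:lower}),
and examine feedback (Section~\ref{sec:feedback}). The letters $c$ and $C$ denote
positive universal constants.

\subsection{Uniform Rehearsal}\label{sec:uniform}
The next theorem is proved in Appendix~\ref{app:uniform}.

\begin{theorem}\label{thm:uniform}
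For all $n\ge1$ and $T\ge2$,
\[
c\,\beta D^2\min\Big\{1,\frac{\sqrt T}n\Big\}
\le\inf_{\cA\text{ uniform}}\WF(\cA)
\le5\,\beta D^2\min\Big\{1,\frac{\sqrt T}n\Big\}.
\]
\end{theorem}

\begin{remark}
Suppose that each stored example receives total step size $r/\beta$ during each task.
Repairing the damage of one interfering task leaves an error of order $1/(rn)$. The
schedule does not know which task will interfere, so it must rehearse during all of
them. This produces a generalization gap of order $rT/n$. The two terms balance at
$r=1/\sqrt T$.
\end{remark}

\subsection{Multi-Rate Rehearsal}\label{sec:multi}
Fix $q\in(0,1/2]$ and let $K=\lceil\log_2T\rceil$. On arrival, each example $j$ draws an
independent \emph{rate} $s_j$, which it keeps forever:
\begin{equation}\label{eq:rates}
\Pr(s_j=0)=1-q,\qquad\Pr(s_j=1)=\frac q2,\qquad
\Pr(s_j=2^{-l})=\frac q{2K}\quad(l=1,\dots,K).
\end{equation}
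Only examples with $s_j>0$ are stored. Task $\tau$ then has two phases.

(1) \textit{Acquisition.} Train on $S_\tau$ with any weights that
satisfy~\eqref{eq:update} and~\eqref{eq:plastic} and are independent of the data and of
all rehearsal randomness. Let $\Gamma$ be the largest total weight that a single example
of any task receives in acquisition.

(2) \textit{Rehearsal.} Draw a duration $u_\tau$ uniformly from $[0,1]$. For this length
of time, replay each stored example $j$ at the points of an independent Poisson
process of rate $s_j$. A replay is the SGD step $w\mapsto w-\nabla f(w;z_j)/\beta$.

Rehearsal costs less than one pass over the memory per task in expectation. The
following bound is proved in Appendix~\ref{app:multi}.

\begin{theorem}\label{thm:upper}
For every $\tau\in[T]$, multi-rate rehearsal satisfies
\[
\sum_{i=1}^\tau\E R_{\cD_i}(w_\tau)
\le\frac{\beta D^2}n\Big(\frac{94K^2}q+12\beta\,\E\Gamma\Big).
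\]
In particular, if $q=1/2$ and acquisition is one pass with step size $1/\beta$, the sum is
at most $200\beta D^2K^2/n$.
\end{theorem}

\begin{remark}
The usual stability argument compares a run that uses an example with a run that
never does, and it pays for every replay. We compare the rates $\sigma$ and $2\sigma$
instead. Each extra replay increases the squared distance between the two runs by at
most $2/\beta$ times the loss of the example in the slower run. The extra replays sample
that loss as often as the slower run's own replays do, and those are paid for by
progress toward $w^\star$. So doubling a rate has a cost that does not grow with the number
of replays. About $\log_2T$ halvings lead from rate $1$ to an example that is likely never
replayed. The law~\eqref{eq:rates} ensures that every rate along this chain occurs in the
actual run.
\end{remark}

\begin{remark}
Theorem~\ref{thm:upper} also covers small memories. With $m=qnT$ stored examples in
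expectation and one-pass acquisition, it gives $F_T=\mathcal O(\beta D^2\log^2T/m)$. Task
similarity and gradient alignment do not appear. The acquisition length and learning
rates enter only through $\Gamma$.
\end{remark}

\subsection{Minimax Forgetting}\label{sec:lower}
We next show that the factor $\log^2T$ is necessary. The hard instance is built in
Appendix~\ref{app:instance}, and the proof is completed in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Let $n\ge1$ and $T\ge2$. For every schedule there are a problem and a time
$\tau\in\{2,\dots,T\}$ such that $R_{\cD_1}(w_1)=0$ and
\[
\E R_{\cD_1}(w_\tau)\ge c\,\beta D^2\min\Big\{1,\frac{\ln^2T}n\Big\}.
\]
\end{theorem}

\begin{remark}
In the hard instance, later tasks advance a clock stored in the parameters. As the clock
advances, each possible example of task $1$ needs its own angle in the model to follow a
moving target. A replayed example catches up, and this moves the model toward $w^\star$ by
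about the square of its lag. An unseen example never catches up. The attack succeeds
if the total progress toward $w^\star$ stays small. We let the target grow like the logarithm
of the inverse time left before a random deadline. Then \emph{every} pattern of replay times
has expected cost $\mathcal O(1/\log^2T)$. This lets the attack pass about $\log^2T$ stored
examples, and so damage a part of the distribution of mass about $\log^2T/n$.
\end{remark}

Losses are nonnegative, and they never exceed $\beta D^2/2$ along the trajectory
(Lemma~\ref{lem:basic}). Theorems~\ref{thm:upper} and~\ref{thm:lower} therefore give our
main result.

\begin{theorem}\label{thm:minimax}
For all $n\ge1$ and $T\ge2$, with the infimum taken over all schedules,
\[
c\,\beta D^2\min\Big\{1,\frac{\ln^2T}n\Big\}
\le\inf_{\cA}\WF(\cA)
\le C\,\beta D^2\min\Big\{1,\frac{\ln^2T}n\Big\}.
\]
\end{theorem}

\begin{remark}
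The growth with $T$ is the price of carrying one model forward. A learner that returns to
$w_0$ and retrains on all stored data after each task has risk at most $5\beta D^2/n$ on
every task (Appendix~\ref{app:uniform}). Theorem~\ref{thm:minimax} thus exhibits, for convex
losses, a warm-starting gap of the kind observed in~\cite{ash}.
\end{remark}

\subsection{Rehearsal with Feedback}\label{sec:feedback}
Methods such as GEM~\cite{gem} and maximally interfered retrieval~\cite{mir} inspect the
memory before updating, so Theorem~\ref{thm:lower} does not cover them. The following rule
shows that feedback can remove the dependence on $T$.

Let $n\ge2$, $M=\lfloor n/2\rfloor+1$ and $\bar f=\beta D^2/2$. In each task, withhold $M-1$
examples and run acquisition on the others. Give each withheld example an independent
\emph{tolerance} $\zeta$ with density $1/(\zeta\ln M)$ on $[\bar f/M,\bar f]$. After each
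acquisition phase, repeat the following until no withheld example of any task so far has
loss above its tolerance: among those that do, replay the one with the smallest tolerance.

\begin{theorem}\label{thm:feedback}
This rule makes at most $M$ replays over all $T$ tasks. For every task $i$ and an
independent test example $z\sim\cD_i$,
\[
\E\max_{i\le\tau\le T}f(w_\tau;z)\le\frac{\beta D^2\ln(en)}n .
\]
\end{theorem}

The proof, in Appendix~\ref{app:feedback}, adds random tolerances to the leave-one-out
argument for the Perceptron and other stable compression schemes (see~\cite{hanneke}).

\section{Conclusion}
We determined the minimax population forgetting of scheduled rehearsal for smooth convex
realizable tasks. Uniform replay protects an old task for order $n^2$ further tasks.
Multi-rate replay protects it for $e^{\Theta(\sqrt n)}$ tasks, which is optimal among
data-independent schedules. A rule with feedback protects it indefinitely.

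\textbf{Limitation.} The results are worst-case statements under convexity and exact
realizability, and we report no experiments. The lower bounds concern the worst old task
and not the average $F_T$. They use dimension $e^{\mathcal O(\log^2T)}$ in
Theorem~\ref{thm:lower} and $e^{\mathcal O(\sqrt T)}$ in Theorem~\ref{thm:uniform}, and their
constants are far from practical. We do not know whether the logarithm in
Theorem~\ref{thm:feedback} is necessary.

\appendices

\section{Preliminaries on Algorithmic Stability}\label{app:prelim}
For a run of~\eqref{eq:update}, define the \emph{progress} due to example $j$ by
$P_j=\sum_{\tau,t}\eta_{\tau,t}(j)f(w_{\tau,t};z_j)$. The following standard facts hold for
every realization of the weights, even if the weights depend on the data.

\begin{lemma}\label{lem:basic}
(1) $\|\nabla f(u;z)\|^2\le2\beta f(u;z)$ and $f(u;z)\le2f(v;z)+\beta\|u-v\|^2$.

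(2) For fixed weights, the update~\eqref{eq:update} is a non-expansive map.

(3) The distance to $w^\star$ never increases, and $\sum_jP_j\le D^2/2$. In particular,
$f(w;z)\le\beta D^2/2$ for every iterate $w$ and every $z$.

(4) Suppose that a second run omits some of the weights of example $j$, of total size at most
$a$. Then the squared distance between the two runs is at most $2\beta aP_j$, with $P_j$ taken
in the first run.

(5) $\|u-\nabla f(u;z)/\beta-v\|^2\le\|u-v\|^2+2f(v;z)/\beta$.
\end{lemma}

\begin{proof}
(1) The first claim follows from
$0\le f(u-\nabla f(u)/\beta)\le f(u)-\|\nabla f(u)\|^2/(2\beta)$. Hence
$f(u)\le f(v)+\sqrt{2\beta f(v)}\|u-v\|+\frac\beta2\|u-v\|^2$, and the AM--GM inequality gives
the second.

(2) The update is $w\mapsto w-\nabla G(w)$ for the convex, $1$-smooth function
$G=\sum_j\eta(j)f(\cdot;z_j)$. By~\cite[Theorem 2.1.5]{nesterov},
\begin{equation}\label{eq:interp}
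\langle\nabla G(u),u-v\rangle\ge G(u)-G(v)+\tfrac12\|\nabla G(u)-\nabla G(v)\|^2 .
\end{equation}
Adding the same inequality with $u$ and $v$ exchanged gives
$\langle\nabla G(u)-\nabla G(v),u-v\rangle\ge\|\nabla G(u)-\nabla G(v)\|^2$, which implies the
claim.

(3) Taking $v=w^\star$ in~\eqref{eq:interp} gives
$\|u-\nabla G(u)-w^\star\|^2\le\|u-w^\star\|^2-2G(u)$. Sum over all updates. Smoothness gives
$f(w;z)\le\frac\beta2\|w-w^\star\|^2$.

(4) By (2), the distance is at most the sum of $\eta\|\nabla f(w;z_j)\|$ over the omitted
weights $\eta$, evaluated along the first run. Apply Cauchy--Schwarz and (1).

(5) Expand the square. Then use $\langle\nabla f(u),u-v\rangle\ge f(u)-f(v)$ and (1).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:loo}]
By Lemma~\ref{lem:basic}(1), $R_{\cD_i}(w)\le2R_{\cD_i}(w^-)+\beta\|w-w^-\|^2$. By independence
and the same inequality,
$\E R_{\cD_i}(w^-)=\E f(w^-;z_j)\le2\E f(w';z_j)+\beta\E\|w'-w^-\|^2$.
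\end{proof}

\section{Multi-Rate Rehearsal}\label{app:multi}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Stop all runs at the end of task $\tau$. Condition on the acquisition weights, so that $\Gamma$
is a constant. Sums over $j$ range over $[\tau]\times[n]$.

\emph{Step 1: the coupling.}
Give each example an independent unit-intensity Poisson process on
$(\text{rehearsal time})\times[0,1]$. At rate $\sigma$, the example is replayed at the points of
height at most $\sigma$. Fix $j$. Let run $\sigma$ be the run in which $s_j$ is replaced by
$\sigma$ and all other randomness is unchanged. Write $w_j^\sigma$ for its output and
$P_j^\sigma$ for the progress due to $j$ in it. Let $w_j^-$ be the output of run $0$ with the
acquisition weights of $j$ also removed. Then $w_j^-$ is independent of $z_j$.

These runs are independent of $s_j$, and the actual run is run $s_j$.
Lemma~\ref{lem:basic}(3) therefore gives
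$\sum_j\sum_\sigma\Pr(s_j=\sigma)\,\E P_j^\sigma\le D^2/2$. By~\eqref{eq:rates},
\begin{equation}\label{eq:budget}
\sum_j\sum_{l=1}^K\E P_j^{2^{-l}}\le\frac{KD^2}q,\qquad\sum_j\E P_j^0\le D^2 .
\end{equation}

\emph{Step 2: doubling a rate.}
Let $Z^\sigma$ be the integral of $f(\cdot;z_j)$ along run $\sigma$, over all rehearsal time after
the arrival of $j$. The model just before a given time depends only on earlier Poisson points.
By the compensation formula for Poisson processes, the expected sum of the losses of $z_j$ just
before its own replays is $\sigma\E Z^\sigma$. Hence
\begin{equation}\label{eq:comp}
\frac\sigma\beta\,\E Z^\sigma\le\E P_j^\sigma .
\end{equation}
Let $\sigma<\sigma'$. Run $\sigma'$ makes every update of run $\sigma$, and these shared updates
are non-expansive. Its extra replays form a Poisson process of rate $\sigma'-\sigma$ that is
independent of run $\sigma$. Applying Lemma~\ref{lem:basic}(5) at each extra replay gives
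\begin{equation}\label{eq:extra}
\E\|w_j^{\sigma'}-w_j^\sigma\|^2\le\frac{2(\sigma'-\sigma)}\beta\,\E Z^\sigma .
\end{equation}
With~\eqref{eq:comp}, this yields
\begin{equation}\label{eq:double}
\E\|w_j^{2\sigma}-w_j^\sigma\|^2\le2\,\E P_j^\sigma\qquad(\sigma=2^{-1},\dots,2^{-K}).
\end{equation}

\emph{Step 3: the end of the chain.}
Let $\sigma=2^{-K}\le1/T$. The total rehearsal time is at most $T$. So, given all randomness other
than the Poisson process of $j$, run $\sigma$ never replays $j$ with probability at least $1/e$. In
that case it equals run $0$. Thus $\E Z^0\le e\,\E Z^\sigma$, and~\eqref{eq:comp}
and~\eqref{eq:extra} give
\[
\E\|w_j^\sigma-w_j^0\|^2\le2e\,\E P_j^\sigma .
\]
Lemma~\ref{lem:basic}(4) also gives $\|w_j^0-w_j^-\|^2\le2\beta\Gamma P_j^0$.

Let $\delta_j$ be the length of the polygonal path through
$w_j^1,w_j^{1/2},\dots,w_j^{2^{-K}},w_j^0,w_j^-$. Separate the last link and apply
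Cauchy--Schwarz to the first $K+1$. Since $2(K+1)(2+2e)\le30K$,
\[
\E\delta_j^2\le30K\sum_{l=1}^K\E P_j^{2^{-l}}+4\beta\Gamma\,\E P_j^0 .
\]
Summing over $j$ and using~\eqref{eq:budget}, we obtain
\begin{equation}\label{eq:stab}
\sum_j\E\delta_j^2\le\Big(\frac{30K^2}q+4\beta\Gamma\Big)D^2 .
\end{equation}

\emph{Step 4: the training loss.}
Extend the rehearsal phase of task $\tau$ to the whole interval $[0,1]$, and let $w(u)$ be the model
at time $u$. The duration $u_\tau$ is uniform and independent of this process, and
$w_\tau=w(u_\tau)$. Hence
\[
\E\sum_js_jf(w_\tau;z_j)=\E\int_0^1\sum_js_jf(w(u);z_j)\,du\le\frac{\beta D^2}2 .
\]
Indeed, by the compensation formula the middle term is the expected sum of the losses at all
replays in $[0,1]$, and Lemma~\ref{lem:basic}(3) bounds this sum. Keeping only the terms with
$s_j=1$ gives $\sum_j\E f(w_j^1;z_j)\le\beta D^2/q$.

\emph{Step 5: the population risk.}
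Both $w_\tau=w_j^{s_j}$ and $w_j^1$ lie within $\delta_j$ of $w_j^-$. Apply Lemma~\ref{lem:loo} with
$w'=w_j^1$ and sum over $j$. By~\eqref{eq:stab},
\[
n\sum_{i=1}^\tau\E R_{\cD_i}(w_\tau)
\le\frac{4\beta D^2}q+3\beta\sum_j\E\delta_j^2
\le\beta D^2\Big(\frac{94K^2}q+12\beta\Gamma\Big).
\]
Averaging over the acquisition weights completes the proof.
\end{proof}

\section{The Hard Instances}\label{app:instance}
In all lower bounds we take $\beta=D=1$ and $w^\star=0$, so every iterate has norm at most $1$. The
general case follows by using the losses $\beta D^2f(w/D;z)$ and the initialization $Dw_0$.

\subsection{A single interfering task}
For $\tau\ge2$, we measure how much task $1$ is rehearsed during task $\tau$ by
\[
\rho_\tau=\frac1n\sum_{k=1}^n\E\Big[1-\prod_t\big(1-\eta_{\tau,t}(1,k)\big)\Big]\in[0,1].
\]

\begin{lemma}\label{lem:rare}
For every schedule and every $\tau\ge2$, there is a problem with $R_{\cD_1}(w_1)=0$ and
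$F_{\tau,1}\ge\frac1{4000}\min\{1,1/(n\rho_\tau)\}\ge\frac1{4000n}$.
\end{lemma}

\begin{proof}
Write $w=(y_1,y_2)$. Let $w_0=(1,0)$ and $p=\frac1{40}\min\{1,1/(n\rho_\tau)\}$. An example of task
$1$ has loss $y_2^2/2$ with probability $p$, in which case we call it rare. Otherwise it has zero
loss. Every example of task $\tau$ has loss $(y_1-y_2)^2/4$, and all other tasks have zero loss. The
model stays at $w_0$ until task $\tau$.

A step of weight $\gamma$ on task $\tau$ preserves $y_1+y_2$ and multiplies $y_1-y_2$ by $1-\gamma$.
Without rehearsal,~\eqref{eq:plastic} would therefore give $y_2\ge(1-1/e)/2>0.3$ at the end of the
task. Let $a_k=\sum_t\eta_{\tau,t}(1,k)$, and let $a$ be the sum of $a_k$ over the rare examples.
Gradients have norm at most $1$, so by non-expansiveness rehearsal changes the output by at most $a$.
Since
\[
\min\{1,a_k\}\le2(1-e^{-a_k})\le2\Big(1-\prod_t\big(1-\eta_{\tau,t}(1,k)\big)\Big),
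\]
we have $\E\min\{1,a\}\le2np\rho_\tau\le1/20$. Thus $a\le0.1$ with probability at least $1/2$, and then
$y_2\ge0.2$. Hence $F_{\tau,1}\ge p/100$.
\end{proof}

\subsection{A slowly advancing sequence of tasks}
Fix positive integers $J,H,B$ with
\begin{equation}\label{eq:params}
H\ge25J,\qquad B\ge400H .
\end{equation}
The model has coordinates $w(h,X)$, where $h\in\{0,\dots,H\}$ and $X\subseteq[J]$. The initialization
$w_0$ is the unit vector at $(0,\emptyset)$. Put $\Delta=\pi/(2H)$, $\theta_h=h\Delta$ and
$\alpha_b=b\pi/(2B)$. For $x\in[J]$, $h\in[H]$ and $0\le b<B$, define
\begin{align*}
f_x(w)&=\frac12\sum_{h'=0}^H\sum_{X\not\ni x}
\big(\sin\theta_{h'}\,w(h',X)-\cos\theta_{h'}\,w(h',X\cup\{x\})\big)_+^2,\\
g_{h,b}(w)&=\frac12\sum_X\big(\sin\alpha_b\,w(h-1,X)-\cos\alpha_b\,w(h,X)\big)_+^2 .
\end{align*}
The linear forms within each function are orthonormal. So each function is convex and $1$-smooth, and
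each vanishes at $0$.

An example of task $1$ has loss $f_x$, with $x$ uniform in $[J]$, with probability
$p=\min\{1,J/(8n)\}$. Otherwise it has zero loss. We call $x$ \emph{seen} if $f_x$ occurs in $S_1$.

A \emph{timetable} is a sequence of adjacent intervals $I_1<\dots<I_H$ in $\{2,\dots,T\}$, each with at
least $B$ tasks. For $0\le b<B$, every example of the $(b+1)$-th task of $I_h$ has loss $g_{h,b}$. All
remaining tasks after the first have zero loss. Let $\tau^\star$ be the last task of $I_H$. Set
$\theta(\tau)=\theta_h$ for $\tau\in I_h$, and $\theta(\tau)=0$ before $I_1$. Since $f_x(w_0)=0$ for all
$x$, the model stays at $w_0$ until $I_1$ begins, and $R_{\cD_1}(w_1)=0$.

In this appendix and the next two, $t$ numbers all updates consecutively. Let $w^t$ be the model before
update $t$, and let $a_x(t)\in[0,1]$ be the total weight that this update puts on $f_x$. These weights
depend only on the schedule and on $S_1$.

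For each $x$, define an angle $\varphi_x$ that starts at $0$. At an update $t$ of a task
$\tau\le\tau^\star$, its \emph{lag} is $\ell_x(t)=\theta(\tau)-\varphi_x$, and $\varphi_x$ then increases by
$a_x(t)\ell_x(t)$. Thus $0\le\varphi_x\le\theta(\tau)$ and $\sum_ta_x(t)\ell_x(t)\le\pi/2$. Define the
\emph{cost}
\[
Q=\sum_{x=1}^JQ_x,\qquad Q_x=\sum_ta_x(t)\,\ell_x(t)^2,
\]
where the sums run to the end of task $\tau^\star$.

We will track the model with a moving test vector. Its rotations are controlled by the next lemma.

\begin{lemma}\label{lem:rot}
Take disjoint pairs $(e,e')$ of coordinate vectors, with angles $\psi_e\in[0,\pi/2]$ and coefficients
$m_e\ge0$ satisfying $\sum_em_e^2=1$. Let
\[
\nu_e(\varphi)=\sin\varphi\,e-\cos\varphi\,e',\qquad
G(w)=\frac12\sum_e\langle\nu_e(\psi_e),w\rangle_+^2,\qquad
v(\varphi)=\sum_em_e(\cos\varphi\,e+\sin\varphi\,e').
\]
For $\|w\|\le1$ and $\varphi\in[0,\pi/2]$, with maxima over the pairs having $m_e>0$,
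\[
\frac d{d\varphi}\langle v(\varphi),w\rangle\ge-\sqrt{2G(w)}-\max_e|\psi_e-\varphi|,\qquad
\langle v(\varphi),\nabla G(w)\rangle\le\sqrt{2G(w)}\,\max_e(\psi_e-\varphi)_+ .
\]
\end{lemma}

\begin{proof}
The derivative equals $-\sum_em_e\langle\nu_e(\varphi),w\rangle$. By Cauchy--Schwarz,
$\sum_em_e\langle\nu_e(\psi_e),w\rangle\le\sqrt{2G(w)}$. The vector
$\sum_em_e(\nu_e(\varphi)-\nu_e(\psi_e))$ has norm at most $\max_e|\psi_e-\varphi|$, which gives the first
bound. For the second, apply Cauchy--Schwarz to
$\langle v(\varphi),\nabla G(w)\rangle=\sum_em_e\sin(\psi_e-\varphi)\langle\nu_e(\psi_e),w\rangle_+$.
\end{proof}

\begin{lemma}\label{lem:track}
If $Q\le1/100$, then $f_x(w_{\tau^\star})\ge1/8$ for every unseen $x$.
\end{lemma}

\begin{proof}
During $I_h$ we use the nonnegative unit vector
\[
v(h',X)=\chi(h')\prod_{x\in X}\sin\varphi_x\prod_{x\notin X}\cos\varphi_x ,
\]
where $\chi(h-1)=\cos\alpha$, $\chi(h)=\sin\alpha$, and $\chi$ vanishes elsewhere. The \emph{clock angle}
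$\alpha$ moves from $0$ to $\pi/2$ during $I_h$, so the definitions for consecutive intervals agree at their
boundary. Initially $v=w_0$ and $\langle v,w\rangle=1$.

In the task with loss $g_{h,b}$, designate one update $t$ at which $g_{h,b}(w^t)$ is smallest, and put
$r_{h,b}=\sqrt{2g_{h,b}(w^t)}$. Also put $r_x(t)=\sqrt{2f_x(w^t)}$. That task gives $g_{h,b}$ total weight at
least $1$ by~\eqref{eq:plastic}. Lemma~\ref{lem:basic}(3) therefore gives
\begin{equation}\label{eq:energy}
\sum_{h,b}r_{h,b}^2\le1,\qquad\sum_{x,t}a_x(t)\,r_x(t)^2\le1 .
\end{equation}
At each update $t$ in $I_h$ we perform three operations in order, and we bound the decrease of
$\langle v,w\rangle$ in each.

\emph{(i) Move the clock.} If $t$ is designated for $g_{h,b}$, increase $\alpha$ from $\alpha_b$ to
$\alpha_{b+1}$. By Lemma~\ref{lem:rot} with $G=g_{h,b}$, the decrease is at most
$\frac\pi{2B}(r_{h,b}+\frac\pi{2B})$. By~\eqref{eq:energy}, the total over all $HB$ moves is at most
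$\kappa+\kappa^2$, where $\kappa=\frac\pi2\sqrt{H/B}\le\pi/40$.

\emph{(ii) Move the angles.} For each $x$ in turn, increase $\varphi_x$ by $a_x(t)\ell_x(t)$. The vector $v$
is supported on $h'\in\{h-1,h\}$. Throughout the move, $\varphi_x$ is within $\ell_x(t)+\Delta$ of both
$\theta_{h-1}$ and $\theta_h$. By Lemma~\ref{lem:rot} with $G=f_x$, the decrease is at most
$a_x(t)\ell_x(t)\big(r_x(t)+\ell_x(t)+\Delta\big)$.

\emph{(iii) Update the model.} By the second bound of Lemma~\ref{lem:rot}, the gradient of $f_x$ causes a
decrease of at most $a_x(t)\ell_x(t)r_x(t)$. A loss $g_{h',b'}$ that has already arrived causes no decrease,
whatever its weight, because all its linear forms are nonpositive at $v$. For $h'=h$ this holds since
$\alpha\ge\alpha_{b'}$. For $h'<h$ it holds since $v(h'-1,\cdot)=0$ and $v\ge0$.

Sum these bounds, and use Cauchy--Schwarz with~\eqref{eq:energy}. By~\eqref{eq:params}, the final test vector
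satisfies
\[
\langle v,w_{\tau^\star}\rangle
\ge1-(\kappa+\kappa^2)-(2\sqrt Q+Q)-\frac{\pi J\Delta}2
\ge1-0.09-0.21-0.10\ge\frac12 .
\]
This vector is nonnegative and supported on $h'=H$. Hence $\sum_X\big(w_{\tau^\star}(H,X)\big)_+^2\ge1/4$.

Now let $x$ be unseen. Each linear form in a training loss involves two coordinates, and their sets either both
contain $x$ or both omit it. By induction on $t$, every coordinate with $x\in X$ stays zero. Since
$\theta_H=\pi/2$, the terms with $h'=H$ give
$f_x(w_{\tau^\star})\ge\frac12\sum_X\big(w_{\tau^\star}(H,X)\big)_+^2\ge1/8$.
\end{proof}

\begin{lemma}\label{lem:cost}
Suppose that the timetable is drawn independently of the schedule and of $S_1$, and that
$\E Q\le1/400$. Then some fixed timetable gives $F_{\tau^\star,1}\ge\frac1{256}\min\{1,J/n\}$.
\end{lemma}

\begin{proof}
The expected number of seen $x$ is at most $np\le J/8$. By Markov's inequality, with probability at least $1/2$
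we have $Q\le1/100$ and at least $J/2$ values of $x$ are unseen. Lemma~\ref{lem:track} then gives
$R_{\cD_1}(w_{\tau^\star})\ge p/16$. So the average of $F_{\tau^\star,1}$ over timetables is at least $p/32$.
\end{proof}

To bound the cost, we round the weights to replay times. Fix $x$. Given the weights, \emph{mark} each update $t$
of each of the $T$ tasks independently with probability $a_x(t)$. Let $\tau_1\le\tau_2\le\cdots$ be the tasks of
the successive marked updates, and let $\tau_0=0$. This sequence is independent of the timetable.

\begin{lemma}\label{lem:mark}
$\displaystyle\E Q_x\le\E\sum_{k\ge1:\,\tau_k\le\tau^\star}\big(\theta(\tau_k)-\theta(\tau_{k-1})\big)^2$.
\end{lemma}

\begin{proof}
Condition on the weights and the timetable. Let $\Phi_t$ be the value of $\theta$ at the last marked update before
$t$, or $0$ if there is none. Its expectation obeys the same recursion as $\varphi_x$. So, for an update $t$ of task
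$\tau$, we have $\ell_x(t)=\E[\theta(\tau)-\Phi_t]$. The mark at $t$ is independent of $\Phi_t$, and Jensen's
inequality gives
\[
a_x(t)\,\ell_x(t)^2\le\E\big[\mathbf 1\{t\text{ is marked}\}\,(\theta(\tau)-\Phi_t)^2\big].
\]
Sum over $t$.
\end{proof}

\section{Minimax Forgetting}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For $T$ below any universal constant, the claim follows from Lemma~\ref{lem:rare}. So let $T$ be large, and set
\[
\lambda=\tfrac12\ln T,\qquad J=\lfloor\lambda^2/10400\rfloor\ge1,\qquad
H=\lceil\lambda^2\rceil,\qquad B=400H,\qquad U=\lfloor T/4\rfloor .
\]
These values satisfy~\eqref{eq:params}. Draw a deadline $\xi$ uniformly from $\{2U+1,\dots,4U\}$. For integers
$0\le\tau<\xi$, define
\[
\vartheta(\tau)=\frac\pi{2\lambda}\Big(\ln\frac U{\xi-\tau}\Big)_+,\qquad
I_h=\{\tau:\theta_{h-1}<\vartheta(\tau)\le\theta_h\}.
\]
Equivalently, $\tau\in I_h$ when $Ue^{-\lambda h/H}\le\xi-\tau<Ue^{-\lambda(h-1)/H}$. These intervals are adjacent
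and lie in $\{2,\dots,T\}$. Each contains at least $Ue^{-\lambda}\lambda/H-1$ tasks. This number has order
$\sqrt T/\ln T$, so it exceeds $B$ for large $T$. The intervals therefore form a timetable. For
$\tau\le\tau^\star$, the value $\theta(\tau)$ is $\vartheta(\tau)$ rounded up to a multiple of $\Delta$.

Fix $x$ and condition on the marked tasks $(\tau_k)$. The deadline $\xi$ remains uniform. For
$\tau_k\le\tau^\star$, let $d_k$ and $\tilde d_k$ be the increments of $\theta$ and $\vartheta$ from $\tau_{k-1}$ to
$\tau_k$. Then $0\le d_k\le\tilde d_k+\Delta$, so
$d_k^2\le\frac12(d_k^2+\tilde d_k^2)+\Delta d_k$. Since $\sum_kd_k\le\pi/2$,
\[
\sum_kd_k^2\le\sum_k\tilde d_k^2+\pi\Delta\le\sum_k\tilde d_k^2+\frac5{\lambda^2}.
\]
With $\gamma_k=\tau_k-\tau_{k-1}$, we have
$\tilde d_k\le\frac\pi{2\lambda}\ln\big(1+\gamma_k/(\xi-\tau_k)\big)$. The difference $\xi-\tau_k$ is a positive
integer whenever $\tau_k\le\tau^\star$, and it takes each value with probability at most $1/(2U)$. Using
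$\int_0^\infty\ln^2(1+1/u)\,du=\pi^2/3$, we get
\[
\E_\xi\big[\tilde d_k^2\,\mathbf 1\{\tau_k\le\tau^\star\}\big]
\le\frac{\pi^2}{4\lambda^2}\cdot\frac1{2U}\sum_{u\ge1}\ln^2\Big(1+\frac{\gamma_k}u\Big)
\le\frac{\pi^4}{24\lambda^2}\cdot\frac{\gamma_k}U .
\]
This bound is linear in the gap $\gamma_k$, and $\sum_k\gamma_k\le T\le5U$ for every pattern of marks. Since
$5\pi^4/24<21$, Lemma~\ref{lem:mark} gives $\E Q_x\le26/\lambda^2$. Hence $\E Q\le26J/\lambda^2\le1/400$. As
$J\ge c\ln^2T$, Lemma~\ref{lem:cost} proves the theorem.
\end{proof}

\section{Uniform Rehearsal}\label{app:uniform}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
\emph{Lower bound.}
If $T$ is below a universal constant, or if $\rho_\tau\le1/\sqrt T$ for some $\tau\ge2$, use Lemma~\ref{lem:rare}.
Otherwise set
\[
B=\lceil\sqrt T\rceil,\qquad H=\lfloor\sqrt T/400\rfloor,\qquad J=\lfloor H/2400\rfloor\ge1,
\]
which satisfy~\eqref{eq:params}. Let $I_1,\dots,I_H$ be consecutive blocks of $B$ tasks, starting at task $2$.

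Condition on $S_1$. An unseen $x$ has $Q_x=0$. If $x$ is seen, uniformity implies that task $\tau$ contains a mark
with probability at least $\rho_\tau>1/\sqrt T$, independently across tasks. So each block is unmarked with
probability at most $1/e$, independently across blocks.

The sum in Lemma~\ref{lem:mark} is at most $\Delta^2$ times the number of ordered pairs $(h,h')$ for which the first
tasks of $I_h$ and $I_{h'}$ lie in a common interval $(\tau_{k-1},\tau_k]$. For $h<h'$, this requires
$I_h,\dots,I_{h'-1}$ to be unmarked. Hence
\[
\E Q_x\le\Delta^2\sum_{h,h'=1}^He^{-|h-h'|}
\le\frac{\pi^2}{4H}\Big(1+\frac2{e-1}\Big)\le\frac6H .
\]
Thus $\E Q\le6J/H\le1/400$. As $J\ge c\sqrt T$, Lemma~\ref{lem:cost} gives the lower bound.

\emph{Upper bound.}
We return to general $\beta$ and $D$. If $T>n^2$, any uniform schedule works by Lemma~\ref{lem:basic}(3). Otherwise let
$r=1/\sqrt T\ge1/n$. During task $\tau$, make $n\tau$ updates, each with weight $r/(\beta n\tau)$ on each of the $n\tau$
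examples so far. This schedule is uniform and satisfies~\eqref{eq:plastic}.

Within a task, the schedule is gradient descent on a fixed objective, so the objective does not increase.
Lemma~\ref{lem:basic}(3) then gives $\sum_jf(w_\tau;z_j)\le\beta D^2/(2r)$. Each example receives total weight at most
$rT/\beta$. Let $w_j^-$ be the model after task $\tau$ when example $j$ is omitted. Parts (3) and (4) of
Lemma~\ref{lem:basic} give $\sum_j\|w_\tau-w_j^-\|^2\le rTD^2$. By Lemma~\ref{lem:loo} with $w=w'=w_\tau$,
\[
n\sum_{i=1}^\tau\E R_{\cD_i}(w_\tau)\le\beta D^2\Big(\frac2r+3rT\Big)=5\beta D^2\sqrt T .\qedhere
\]
\end{proof}

If the learner instead returns to $w_0$ before each task, the factor $rT$ in the last display becomes $r$. Taking
$r=1$ gives the bound $5\beta D^2/n$ for retraining that was stated in Section~\ref{sec:lower}.

\section{Rehearsal with Feedback}\label{app:feedback}

\begin{proof}[Proof of Theorem~\ref{thm:feedback}]
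At every replay, the loss exceeds the tolerance. By Lemma~\ref{lem:basic}(3), the tolerances of all replays, counted
with multiplicity, sum to at most $\bar f$. Each tolerance is at least $\bar f/M$, so there are at most $M$ replays.

Let $Y=\max_{i\le\tau\le T}f(w_\tau;z)$, so that $Y\le\bar f$. Draw an independent tolerance $\zeta$, and consider a second
run in which $(z,\zeta)$ is added to the withheld examples of task $i$. That task now has $M$ i.i.d.\ withheld pairs, and
the rule treats them symmetrically. The same bound on the sum of tolerances holds in the second run. Hence
\[
\E\big[\zeta\,\mathbf 1\{z\text{ is replayed in the second run}\}\big]\le\bar f/M .
\]
If $z$ is never replayed, the two runs coincide, and the stopping rule of the second run gives $Y\le\zeta$. So $z$ is
replayed whenever $\zeta<Y$. Since $\zeta$ is independent of $Y$,
\[
\frac{\bar f}M\ge\E\big[\zeta\,\mathbf 1\{\zeta<Y\}\big]=\frac{\E(Y-\bar f/M)_+}{\ln M}.
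\]
Therefore $\E Y\le\bar f(1+\ln M)/M$. The claim follows from $n/2\le M\le n$.
\end{proof}

\end{document}
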